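\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{First Visits Suffice:\\ A Short Proof That Precedence Bounds Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Reinforcement Learning agent can detect irreversible actions by learning which of two states tends to come first. The guarantee behind this method, due to Grinsztajn, Ferret, Pietquin, Preux and Geist, states that the precedence estimator converges as the horizon grows, and that the resulting empirical reversibility is at least half of the true one. We give a short, self-contained proof of both facts that does not separate recurrent from transient states. The idea is that repeated visits multiply the expected counts of the two temporal orders by the same asymptotic factor. This factor cancels and leaves a closed form for the limit, from which the bound follows by one application of the Markov property.
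\end{abstract}

\section{Introduction}

We revisit the question of why temporal order reveals whether an action can be undone. In Reinforcement Learning (RL), Grinsztajn et al.~\cite{grinsztajn2021} train a classifier to order pairs of states drawn from a trajectory, and use its output as an empirical measure $\bar\phi_\pi$ of reversibility. Their main theorem compares it with the actual probability $\phi_\pi$ of coming back: $\bar\phi_\pi\geq\phi_\pi/2$. Since $\bar\phi_\pi$ is defined through a limit, a complete proof must also show that this limit exists.

The difficulty comes from multiplicity. A trajectory contributes one pair for each choice of a visit to $s$ and a visit to $s'$, and the expected number of such pairs may diverge. If each trajectory counted at most once for each order, the inequality would be immediate, because \emph{a trajectory that goes from $s$ to $s'$ and back also contains $s'$ before $s$}. We show that, in the limit, the two ways of counting give the same estimator.

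This note makes three contributions: 1) a closed form for the precedence estimator, 2) a single convergence argument that covers transient, positive recurrent and null recurrent states, 3) a derivation of the main theorem of~\cite{grinsztajn2021} from the closed form in a few lines. The only tools are the Markov property and dominated convergence for series.

\section{Related Work}

We know of no proof of the theorem other than the original one, and of no earlier statement of the closed form. The technique, however, has classical roots. The works below are cited for credit, and none of their results is assumed.

\paragraph{Reversibility from temporal order.}
The definitions, the convergence statement and the inequality are those of Grinsztajn et al.~\cite[Theorems~1 and~2]{grinsztajn2021}. After two counting lemmas, their proof splits into four cases according to the recurrence or transience of each state. For two recurrent states, it counts pairs over excursions and then passes from return times to deterministic horizons. For two transient states, it cuts the trajectory into alternating blocks, conditions on their number and sums the resulting series. The refined bound~\eqref{eq:pointwise} below already appears at the end of that computation. In comparison, our argument has no classification of states, no random horizon and no conditioning on the shape of the trajectory.

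\paragraph{Ratio limit theorems.}
Our method is modeled on the textbook proof of a ratio theorem that goes back to Doeblin~\cite{doeblin1938}; see Chung~\cite[Part~I]{chung1960}. There, a first-entrance decomposition shows that the expected number of visits to $y$ from $x$, divided by the expected number from $y$ itself, tends to the probability of reaching $y$ from $x$. We apply this decomposition twice and observe that the resulting normalizer is symmetric in the two states. Our Lemma~\ref{lem:slow} is a special case of the classical fact that a convolution of regular N{\o}rlund weights is regular; see Hardy~\cite[Ch.~IV]{hardy1949}. We prove it directly by expanding a square.

\paragraph{Temporal distances.}
Myers et al.~\cite{myers2024} build a quasimetric from the ratio between the discounted occupancy of a goal from itself and its occupancy from another state. This also removes the effect of repeated visits. Their ratio involves one target state and a fixed discount, whereas ours involves pairs of visits and an undiscounted limit.

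\section{Reversibility}

\paragraph{Setting.}
Consider a Markov decision process with a finite or countable state space $S$, a transition kernel $P$ and an arbitrary initial distribution. Episodes that end are continued in an extra absorbing state. Under a stationary policy $\pi$, the trajectory $\tau=(s_0,s_1,\dots)$ is a Markov chain. We write $p_\pi$ for its law and $Q$ for its transition matrix.

\paragraph{Probability of Coming Back.}
Let $h(s',s)$ be the probability that the chain started at $s'$ visits $s$ at some time $t\geq0$. In particular, $h(s,s)=1$.

\begin{definition}
The \emph{degree of reversibility} of an action $a$ in a state $s$, under $\pi$, is the probability of seeing $s$ again when the agent plays $a$ and then follows $\pi$:
\[
\phi_\pi(s,a)\coloneqq\mathbb{E}_{s'\sim P(s,a)}\big[h(s',s)\big].
\]
\end{definition}

\section{Reversibility Estimation via First Visits}

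In this section, we identify the limit of the precedence estimator and then compare it with the degree of reversibility.

\subsection{Precedence in Closed Form}

\begin{definition}\label{def:psi}
Draw $\tau\sim\pi$ and, independently, a uniform ordered pair $(t,t')$ of distinct times in $\{0,\dots,T-1\}$. The \emph{finite-horizon precedence estimator} is
\[
\psi_{\pi,T}(s,s')\coloneqq\Pr\big(t<t'\mid s_t=s,\ s_{t'}=s'\big).
\]
\end{definition}

Appendix~\ref{app:definitions} discusses this way of writing the definition. All pairs of times are equally likely, so
\begin{equation}\label{eq:count}
\psi_{\pi,T}(s,s')=\frac{N_T(s,s')}{N_T(s,s')+N_T(s',s)},
\qquad
N_T(s,s')\coloneqq\sum_{0\leq t<t'<T}p_\pi(s_t=s,\ s_{t'}=s').
\end{equation}
The counterpart of $N_T$ without multiplicity is
\[
q(s,s')\coloneqq p_\pi\big(s_t=s\text{ and }s_{t'}=s'\text{ for some }t<t'\big).
\]

\begin{remark}\label{rem:defined}
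The ratio~\eqref{eq:count} is defined for large $T$ exactly when $q(s,s')+q(s',s)>0$. As in~\cite[Remark~1]{grinsztajn2021}, this is assumed of every pair at which the estimator is evaluated. It holds for all possible successors $s'$ of $(s,a)$ whenever $\pi$ can reach $s$ and $\pi(a\mid s)>0$.
\end{remark}

\begin{theorem}\label{thm:limit}
For any policy $\pi$ and states $s,s'$, the limit $\psi_\pi(s,s')\coloneqq\lim_{T\to\infty}\psi_{\pi,T}(s,s')$ exists, and
\[
\psi_\pi(s,s')=\frac{q(s,s')}{q(s,s')+q(s',s)}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:proofs}. Informally, a path that ends with a visit to $s'$ and has a marked earlier visit to $s$ consists of four pieces: a first passage to $s$, a loop at $s$, a first passage to $s'$ and a loop at $s'$. The opposite order involves the same two loops, so only the first passages survive in the ratio.

\subsection{From Precedence to Reversibility}

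\begin{definition}
The \emph{empirical reversibility} of $a$ in $s$ is $\bar\phi_\pi(s,a)\coloneqq\mathbb{E}_{s'\sim P(s,a)}\big[\psi_\pi(s',s)\big]$.
\end{definition}

\begin{theorem}[Grinsztajn et al.~\cite{grinsztajn2021}]\label{thm:main}
For any policy $\pi$, state $s$ and action $a$,
\[
\bar\phi_\pi(s,a)\geq\frac{\phi_\pi(s,a)}{2}.
\]
\end{theorem}

The proof is also in Appendix~\ref{app:proofs}. The bound is attained for every value $\alpha$ of $\phi_\pi$. Indeed, start at $s$ and let the only action stay in $s$ with probability $\alpha$ and lead to an absorbing state otherwise. Then $\phi_\pi=\alpha$ and $\bar\phi_\pi=\alpha/2$.

\section{Conclusion}

Over a long horizon, precedence depends only on the probabilities that each of the two orders occurs at all. Once this is known, the guarantee of Grinsztajn et al.\ reduces to the fact that a round trip contains both orders. Like the original theorem, our result concerns the exact estimator without a sampling window, and does not address the error of a learned classifier.

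\appendix

\section{Mathematical Details and Proofs}

Appendix~\ref{app:definitions} checks that our conventions match those of the original theorem. Appendix~\ref{app:proofs} contains the entire proof and does not depend on it.

\subsection{Possible Readings of the Definitions}\label{app:definitions}

\paragraph{Joint Sampling.}
In~\cite{grinsztajn2021}, the estimator is written as two nested expectations. The proof given there conditions jointly on the trajectory and on two distinct times, which is Definition~\ref{def:psi}. Normalizing within each trajectory instead would make Theorem~\ref{thm:main} false. To see this, let the chain start at $s$ and always move from $s$ to $s'$. From $s'$, let it return to $s$ with probability $\alpha\in(0,1)$ and be absorbed otherwise, so that $\phi_\pi=\alpha$. If each state is visited $k$ times, then $s'$ comes first in a fraction $(k-1)/(2k)$ of the pairs. This fraction is always below $1/2$ and is nonzero with probability $\alpha$, so its mean is below $\alpha/2$.

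\paragraph{Stationary Policies.}
The original proof works with the Markov chain induced by $\pi$, as we do. For time-dependent policies the limit need not exist. An agent that moves freely between two states can alternate between them, staying $k!$ steps on its $k$-th stay. At the end of each stay, all but a vanishing fraction of the pairs come from the last two stays, so both $0$ and $1$ are limit points of the estimator.

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:main}}\label{app:proofs}

Fix two states $s\neq s'$. All summation indices are nonnegative integers. Define
\[
u_i\coloneqq Q^i(s,s),\qquad v_j\coloneqq Q^j(s',s'),\qquad W_T\coloneqq\sum_{i+j<T}u_iv_j .
\]
The sequence $W_T$ is nondecreasing, zero for $T\leq0$ and at least $1$ for $T\geq1$. The key point is that \emph{$W_T$ is unchanged when $s$ and $s'$ are exchanged}.

\begin{lemma}\label{lem:decomposition}
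Let $f_m$ be the probability that $\tau$ first visits $s$ at time $m$, and let $g_n$ be the probability that the chain started at $s$ first visits $s'$ at time $n$. Then
\[
N_T(s,s')=\sum_{m,n}f_m\,g_n\,W_{T-m-n}
\qquad\text{and}\qquad
q(s,s')=\sum_{m,n}f_m\,g_n .
\]
\end{lemma}

\begin{proof}
Splitting at the first visit gives $p_\pi(s_t=s)=\sum_{m+i=t}f_mu_i$ and $Q^d(s,s')=\sum_{n+j=d}g_nv_j$. By the Markov property, and since $Q^0(s,s')=0$,
\[
N_T(s,s')=\sum_{t+d<T}p_\pi(s_t=s)\,Q^d(s,s')=\sum_{m+i+n+j<T}f_m\,u_i\,g_n\,v_j .
\]
Summing over $i$ and $j$ gives the first identity. The second holds because some visit to $s$ precedes a visit to $s'$ if and only if the first visit to $s$ does.
\end{proof}

\begin{lemma}\label{lem:slow}
For each fixed $k\geq0$, we have $W_{T-k}/W_T\to1$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By taking products, it suffices to treat $k=1$. If $W_T$ is bounded, it has a positive limit and the claim is clear. Otherwise $W_T\to\infty$. Since all $u_i$ and $v_j$ lie in $[0,1]$,
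\[
(W_{T+1}-W_T)^2=\Big(\sum_{i\leq T}u_iv_{T-i}\Big)^2
\leq2\sum_{i\leq\ell\leq T}u_iv_{T-i}\,u_\ell v_{T-\ell}
\leq2\sum_{i\leq\ell\leq T}u_iv_{T-\ell}=2W_{T+1}.
\]
Hence $0\leq1-W_T/W_{T+1}\leq\sqrt{2/W_{T+1}}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If $s=s'$, both~\eqref{eq:count} and the claimed limit equal $1/2$. If $s\neq s'$, the two lemmas give
\[
\frac{N_T(s,s')}{W_T}=\sum_{m,n}f_m\,g_n\,\frac{W_{T-m-n}}{W_T}\xrightarrow[T\to\infty]{}q(s,s'),
\]
by dominated convergence, as the ratios in the sum lie in $[0,1]$. Exchanging the two states gives $N_T(s',s)/W_T\to q(s',s)$, with the same $W_T$. It remains to divide the numerator and the denominator of~\eqref{eq:count} by $W_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s'$ be a possible successor of $(s,a)$ and write $h=h(s',s)$. We claim that
\[
q(s',s)\geq h\,q(s,s').
\]
This is trivial if $s'=s$. Otherwise, apply the Markov property at the first visit to $s'$ that follows a visit to $s$. It shows that $h\,q(s,s')$ is the probability of seeing $s$, later $s'$, and later $s$ again. Every such trajectory contains $s'$ before $s$, which proves the claim.

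Dividing by $q(s,s')+q(s',s)$ and using Theorem~\ref{thm:limit}, we get $\psi_\pi(s',s)\geq h\,\big(1-\psi_\pi(s',s)\big)$. Therefore
\begin{equation}\label{eq:pointwise}
\psi_\pi(s',s)\geq\frac{h}{1+h}\geq\frac h2 .
\end{equation}
Averaging over $s'\sim P(s,a)$ yields $\bar\phi_\pi(s,a)\geq\phi_\pi(s,a)/2$.
\end{proof}

\end{document}
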